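# How Long Must Consistent Cycles Be? Certifying Synchronization over All Groups on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle consistency is a standard test for corrupted measurements in group synchronization, but in practice only cycles up to some length $c$ are tested. We determine when this test is conclusive on a random graph, meaning that over every group the consistency of these cycles forces the consistency of all cycles. For $G(n,p)$ with $np\ge\log^2n$ and every $3\le c\le\log n/(A\log\log n)$, where $A$ is an absolute constant, there is a sharp threshold in $p$ at $(np)^{c/2}=n/\gamma_c$. Here $\gamma_c$ is the growth rate of irreducible planar $c$-angulations. For 4-cycles the threshold is $1/(2\sqrt n)$. When $np$ exceeds a large power of $\log n$, the required cycle length is concentrated on at most two integers near $2\log n/\log(np)$. For random $d$-regular graphs with fixed $d\ge3$, it is $(2+o(1))\log_{d-1}n$. Our counterexamples use a group that depends on the graph, so the lower bounds do not apply to a fixed group such as $SO(3)$.

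## 1. Introduction

Global Structure from Motion pipelines estimate camera orientations from relative rotations on the edges of a viewing graph. Many of these measurements are wrong. Since correct measurements multiply to the identity around each cycle, inconsistent cycles reveal corruption [12, 20]. Triangles are the cheapest cycles to test, but they are scarce in sparse graphs and absent from the bipartite graphs of distributed synchronization. This led Li, Shi and Lerman [13] to develop LongSync, which uses longer cycles.

Every such method stops at some length $c$. Suppose that all cycles up to this length are consistent. Must the measurements come from an assignment of group elements to the nodes? If the answer is yes for every group, we call the graph *$c$-certifying*. Equivalently, the group axioms alone derive the consistency of long cycles from that of short ones.

In this work, we find the smallest such $c$ for random graphs, from dense graphs down to polylogarithmic degree, and to first order for regular graphs of bounded degree. In sparse graphs it is about twice the length at which a typical edge first lies on a cycle.

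### 1.1 Related Work

The theory of LongSync [13] concerns fixed $c$ and random corruption. For a constant corruption rate, it requires $p$ slightly above $n^{-1+1/(c-1)}$, so that each edge lies on many $c$-cycles. It does not ask whether these cycles account for all consistency constraints.

For $c=3$, our property is simple connectivity of the random clique complex. Kahle [11] proved it for $p\ge C(\log n/n)^{1/3}$, and Cohen Antonir et al. [5] for $p\ge(1+\epsilon)n^{-1/3}$. Babson [1] and Costa, Farber and Horak [6] showed that the exponent $1/3$ is optimal. A fixed group can behave differently: for $\mathbb Z_2$ the threshold has order $\sqrt{\log n/n}$ [7]. For fixed $c$ and bounded average degree, the corresponding fundamental group is free [19].

For Linial–Meshulam complexes, Babson, Hoffman and Kahle [2] found the exponent for simple connectivity. Luria and Peled [14] obtained an upper bound from the enumeration of triangulations and conjectured that it is sharp. They identified the main obstacle to a lower bound, namely that a contraction of a cycle may use one face many times.

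Our upper bound follows their use of Janson's inequality. Our lower bound uses level sets of face multiplicities, as in [2, 17], and the local-to-global principle of Gromov [9] and Papasoglu [18]. Cutting a map along an extremal geodesic is taken from the slice method of Bouttier and Guitter [4].

### 1.2 Contributions of This Work

- We find the sharp threshold for certification over all groups, for fixed and growing lengths $c\le\log n/(A\log\log n)$.
- We determine the required length up to two values when the average degree exceeds a large power of $\log n$, and asymptotically for random regular graphs of fixed degree.
- For even $c$, we obtain the same threshold for random bipartite graphs with two sides of $n$ nodes.
- We control repeated faces by a concave reweighting whose losses are polynomial in $c$. This is what allows cycles of logarithmic length.

## 2. Problem Formulation and Preliminaries

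Let $G=([n],E)$ be a graph and $\mathcal G$ a group. A *measurement* assigns $R_{ij}=R_{ji}^{-1}\in\mathcal G$ to each edge. A cycle is *consistent* if the product along it is the identity. The graph is *$c$-certifying* if, for every $\mathcal G$, every measurement whose cycles of length at most $c$ are consistent has the form $R_{ij}=R_iR_j^{-1}$. Let $c^*(G)$ be the smallest such $c\ge3$. A breadth-first tree shows that $c^*(G)\le2\operatorname{diam}(G)+1$.

### 2.1 Notations and Definitions

Cycles and paths are simple, and a *loop* is a closed walk. We write "whp" for probability tending to one. A *cell* is a cycle of length at most $c$, and $X_c(G)$ is obtained by attaching a disc to every cell.

For connected $G$, a spanning tree defines a measurement with values in $\pi_1(X_c(G))$. Its consistent cycles are exactly the contractible ones. Thus $G$ is $c$-certifying if and only if $X_c(G)$ is simply connected.

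Put $x=(np)^{c/2}/n$ and $\lambda=x^{2/c}$. For a graph $H$, define
$$\rho(H)=c\,v(H)-(c-2)e(H),\qquad\text{so that}\qquad n^{v(H)}p^{e(H)}=\lambda^{e(H)}n^{\rho(H)/c}.\tag{1}$$

### 2.2 Review of Irreducible Discs

A disc tiled by $c$-gons is *irreducible* if its only cycles of length at most $c$ are its faces. It is *rooted* by a directed boundary edge. Let $\ell_0=2\lfloor c/2\rfloor+2$, let $a_f$ count rooted irreducible discs with perimeter $\ell_0$ and $f$ faces, and set
$$\gamma_c=\limsup_{f\to\infty}a_f^{1/f}.$$
Formulas of Tutte and of Mullin and Schellenberg [4, (2.20) and (2.8)] give $a_{2m+2}=\frac{2}{(m+1)(2m+1)}\binom{3m}{m}$ for $c=3$, and $a_{m+2}=\frac{6}{(m+1)(m+2)}\binom{2m}{m}$ for $c=4$. Hence $\gamma_3=\sqrt{27/4}$ and $\gamma_4=4$. In general $1\le\gamma_c\le O(c^3)$, by Section A and Lemma C.1.

## 3. Theory for Random Graphs

**Theorem 3.1.** *There is an absolute constant $A$ with the following property. Let $3\le c=c(n)\le\log n/(A\log\log n)$, fix $0<\epsilon<1$, let $G\sim G(n,p)$, and put*
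$$p_c=\frac1n\Big(\frac n{\gamma_c}\Big)^{2/c}.$$

*(a) If $p\ge(1+\epsilon)p_c$, or if $(np)^{c/2}\ge2n$, then whp $G$ is $c$-certifying.*

*(b) Suppose $np\ge\log^2n$. If $p\le(1-\epsilon)p_c$, or if $(np)^{c/2}\le n/(Ac^3)$, then whp some measurement over a finitely presented group makes all cycles of length at most $c$ consistent and all but an $o(1)$ fraction of the $2c$-cycles inconsistent.*

**Corollary 3.2.** *For each $0<\delta<1/2$ there is $B$ such that, if $np\ge\log^Bn$ and $\tau=2\log n/\log(np)$, then whp*
$$\lceil\tau-\delta\rceil\le c^*(G(n,p))\le\lceil\tau+\delta\rceil.$$

*Proof.* Take $B=\max(3A,8/\delta)$. Apply the second condition of (a) with $c=\lceil\tau+\delta\rceil$. Apply the second condition of (b) with $c=\lfloor\tau-\delta\rfloor$ when this is at least 3. ∎

**Theorem 3.3.** *For fixed $d\ge3$, a uniformly random $d$-regular graph on $n$ nodes whp has $c^*=(2+o(1))\log_{d-1}n$.*

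The main difficulty is the lower bound. Counting embedded discs suggests the threshold, but a contraction may wrap many times around a small dense subgraph. We first cone off certain rare subgraphs. We then give weight $m^{0.9}$ to a cell used $m$ times, which produces a strict gain wherever three cells share an edge. This yields a subquadratic bound on areas up to a polylogarithmic scale, and planar separators exclude larger contractions. Complete proofs are in the supplementary material.

| Reference | Length | Result on the threshold |
|---|---|---|
| [11] | $3$ | $O((\log n/n)^{1/3})$ |
| [1, 6] | $3$ | at least $n^{-1/3-o(1)}$ |
| [5] | $3$ | at most $(1+o(1))n^{-1/3}$ |
| This work | $3$ | sharp at $(4/(27n))^{1/3}$ |
| This work | $4$ | sharp at $1/(2\sqrt n)$ |
| This work | $c\le\log n/(A\log\log n)$ | sharp at $n^{-1}(n/\gamma_c)^{2/c}$ |

*Table 1. Thresholds for certification over all groups.*

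## 4. Conclusion

We determined how long the tested cycles must be for cycle consistency to be conclusive over all groups on a random graph. In sparse random graphs, the elementary bound of twice the diameter is asymptotically correct.

The result has limitations. The positive statements hold for every group, including $SO(3)$, but we do not show that the counterexamples can be finite or linear. Certification is also a different task from recovery under random corruption, for which shorter cycles can suffice [13]. Finding the second-order term of $c^*$ at bounded degree remains open.

## References

1. E. Babson. Fundamental groups of random clique complexes. arXiv:1207.5028.
2. E. Babson, C. Hoffman, M. Kahle. The fundamental group of random 2-complexes. *J. Amer. Math. Soc.*, 2011.
3. B. Bollobás, W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 1982.
4. J. Bouttier, E. Guitter. On irreducible maps and slices. arXiv:1303.3728.
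5. A. Cohen Antonir, Y. Peled, A. Shapira, M. Tyomkyn, M. Zhukovskii. When does a tree activate the random graph? arXiv:2507.05697.
6. A. Costa, M. Farber, D. Horak. Fundamental groups of clique complexes of random graphs. *Trans. London Math. Soc.*, 2015.
7. B. DeMarco, A. Hamm, J. Kahn. On the triangle space of a random graph. *J. Comb.*, 2013.
8. D. Eppstein. Dynamic generators of topologically embedded graphs. *SODA*, 2003.
9. M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, 1987.
10. S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.
11. M. Kahle. Topology of random clique complexes. *Discrete Math.*, 2009.
12. G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.
13. S. Li, Y. Shi, G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. *CVPR*, 2024.
14. Z. Luria, Y. Peled. On simple connectivity of random 2-complexes. arXiv:1806.03351.
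15. R. Lyndon, P. Schupp. *Combinatorial Group Theory*. Springer, 1977.
16. G. Miller. Finding small simple cycle separators for 2-connected planar graphs. *J. Comput. System Sci.*, 1986.
17. Y. Ollivier. Sharp phase transition theorems for hyperbolicity of random groups. *Geom. Funct. Anal.*, 2004.
18. P. Papasoglu. An algorithm detecting hyperbolic groups. In *Geometric and Computational Perspectives on Infinite Groups*, 1996.
19. M. Rajkovic. Persistent A-homotopy of networks: free groups and periodic structures. arXiv:2611.09967.
20. C. Zach, M. Klopschitz, M. Pollefeys. Disambiguating visual relations using loop constraints. *CVPR*, 2010.

# Supplementary Material

## A. Construction of Irreducible Discs

A graph with distinguished $c$-cycles, called faces, is *irreducible* if it has no other cycles of length at most $c$. A path or cycle $B$ is *taut* if every path of length at most $c$ that joins two vertices of $B$ and uses no edge of $B$ is longer than their distance in $B$.

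**Lemma A.1.** *If irreducible graphs $M_1,M_2$ intersect in $B$, and $B$ is taut in $M_2$, then their union is irreducible.*

*Proof.* Suppose a cycle of length at most $c$ has edges in both $M_1\setminus B$ and $M_2\setminus B$. Replace its excursions into $M_2$ by shorter paths in $B$. This gives a loop in $M_1$ of length less than $c$ that uses some edge exactly once. Such a loop contains a cycle, a contradiction. ∎

**Rings.** Put $s=\lceil c/2\rceil-1$. For $b>c$, take the prism ($c$ even) or antiprism ($c$ odd) on two $b$-cycles, called rims. Subdivide each edge between the rims into a *spoke* of length $s$. This is a *flat ring*. Each face has two spokes and $c-2s$ rim edges.

If $b'\ge b$ and $c-2s$ divides $b'-b$, open one spoke into a fan of such faces so that one rim grows to length $b'$. Call the result $\mathsf R(b,b')$.

Collapsing the fan and projecting onto the short rim sends rim edges to arcs of length at most $1$ and spokes to arcs of length at most $1/2$. Hence the short rim is taut, and every cycle going around the ring has length at least $b$. A contractible cycle with two spokes encloses $m$ faces and has length $2s+m(c-2s)$. A cycle with four or more spokes is longer than $c$ (for $c=4$ it also needs a rim edge). So rings are irreducible.

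A *collar* is a stack of $c$ flat rings. Attaching a collar along a cycle preserves irreducibility. By projection, its free rim is then taut in the whole graph, so any irreducible graph can be glued there.

Two faces sharing a path of length $s$ form an irreducible disc of perimeter $\ell_0$. Adding flat rings shows that $\gamma_c\ge1$.

Any irreducible disc of perimeter $b>c$ becomes one of perimeter $\ell_0$ on adding a collar and $\mathsf R(\ell_0,b)$. For given $b$ this is injective on rooted discs. Therefore, for fixed $c$ and $g>\gamma_c$, there is $C$ such that
$$\#\{\text{rooted irreducible discs with $f$ faces and perimeter }b\}\le C^bg^f.\tag{2}$$

**Assembly.** Let $P_1,\dots,P_K$, with $K\ge3$, be rooted irreducible discs of perimeter $\ell_0$, called *inserts*. Let $J\ge c$ and $\ell\in\{\ell_0,\ell_0+2\}$.

1. Take a wheel with $K$ triangles and subdivide each edge into $2c$ edges.
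2. Surround each $P_i$ by $\mathsf R(\ell_0,6c)$ and a collar, and glue it into the $i$th triangle.
3. Surround the wheel by $J$ flat rings, and attach $\mathsf R(\ell,2cK)$ along its long rim.

The result is an irreducible disc of perimeter $\ell$, with $O(cK(c+J))$ faces outside the inserts. Different sequences of inserts give different rooted discs. There are $K$ vertex-disjoint connected subgraphs, each containing one insert and meeting all $J$ flat rings.

## B. Main Theory

By passing to subsequences, we may assume that $c$ is constant or tends to infinity. In the latter case, $1\le\gamma_c\le O(c^3)$ shows that the first condition in each part of Theorem 3.1 implies the second. It therefore suffices to treat two cases.

- **Case I:** $c$ is fixed and $p$ satisfies the first condition.
- **Case II:** $c$ is arbitrary and $p$ satisfies the second condition.

Constants may depend on $c,\epsilon$ in Case I and are absolute in Case II. Note that $n^{1/c}\ge\log^An$.

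### B.1 Proof of Theorem 3.1(a)

The events below are increasing. So we assume that $x>1/\gamma_c$ is constant in Case I, and that $x=2$ in Case II.

We use Janson's inequality [10, Theorem 2.14] as follows. Let $E_1,E_2$ be independent uniform members of an indexed family of edge sets of equal size, and put
$$\Delta=\mathbb E\big[p^{-|E_1\cap E_2|}\mathbf 1_{E_1\cap E_2\neq\emptyset}\big].$$
Then $G$ contains no member with probability at most $e^{-1/(2\Delta)}$.

**Lemma B.1.** *Let $\ell\in\{\ell_0,\ell_0+2\}$. Whp every $\ell$-cycle $C$ of $K_n$ bounds an irreducible disc of size $\log^{O(1)}n$ whose other edges belong to $G$.*

*Proof.* **The family.** We choose a family $\mathcal P$ of inserts, all with $F=O(\delta\log n)$ faces, such that
$$x^F|\mathcal P|\ge n^{\delta/2}.\tag{3}$$
In Case II, take $\delta=1$ and a single disc with $F\ge\log n$. In Case I, $\delta$ is a small constant chosen below. Fix $f_0$ with $a_{f_0}x^{f_0}$ sufficiently large, and assemble $\lfloor\delta\log n\rfloor$ arbitrary discs with $f_0$ faces, using $J=c$ and perimeter $\ell_0$. Each disc brings only $O(1)$ additional faces, so it contributes a factor at least 2 to the left side of (3).

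Now assemble $K=12c+\lceil20/\delta\rceil$ independent uniform members of $\mathcal P$, with $J=25c$. The resulting disc $D$ has $M=\log^{O(1)}n$ edges. Identify its boundary with $C$, and map its other vertices by a uniform injection into $[n]\setminus C$. Apply Janson's inequality to the edges outside $C$. Let $D'$ be an independent copy of $D$.

**Overlaps.** Consider $C\subsetneq H\subseteq D$ with no isolated vertices. If a component $U$ of the complement of $H$ in the disc has $m$ boundary walks of total length $|U|$, put $h(U)=|U|+c(m-2)$. Let $h=\sum_Uh(U)$. Euler's formula gives
$$\rho(H)-\rho(C)=h-(\ell-c).$$
By (1),
$$\Delta\le2\,\mathbb E_{D,D'}\sum_H\lambda^{\ell-e(H)}n^{-(h-\ell+c)/c}\operatorname{emb}(H,D'),\tag{4}$$
where $\operatorname{emb}$ counts graph embeddings that fix $C$.

Call $U$ a *hole* if it is not a face of $D$, and call its boundary edges *exposed*. Faces have $h(U)=0$. By irreducibility, holes have $h(U)\ge|U|/(c+1)$. Thus the boundary walks of holes have total length at most $(c+1)h$. There are at most $2h$ such walks. Also $H$ has at most $h$ leaves, since deleting a leaf edge lowers $h$ by at least 2.

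These walks therefore split into $O(h)$ nonbacktracking segments shorter than $c/2$. In a graph of girth $c$, each segment is determined by its ends. The oriented walks determine $H$, so there are $M^{O(h+1)}$ choices of $H$. Likewise, there are $M^{O(h+1)}$ choices for the images of its exposed edges.

The components that are faces fall into classes joined by shared edges. Each class has at least $c$ boundary edges, all exposed or on $C$, so there are $O(h+1)$ classes. An embedding maps faces to faces. On each class it is determined by the image of one directed boundary edge and a choice of side. Hence $\operatorname{emb}(H,D')\le M^{O(h+1)}$.

Let $j$ count the inserts contained in $H$. The image of an insert in $D'$ is the subdisc bounded by an $\ell_0$-cycle, and $D'$ has $M^{O(1)}$ such cycles. So at least $j$ inserts of $D$ embed in $D'$ with probability at most $(M^{O(1)}/|\mathcal P|)^j$. Furthermore,
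$$\lambda^{\ell-e(H)}\le O(1)\,x^{-jF}n^{h/(12c)}.$$
This is immediate if $\lambda\ge1$. Otherwise we are in Case I. There are then $O(1)$ edges outside the inserts, and each insert with some but not all edges in $H$ contains an exposed edge. The bound follows for small $\delta$.

By (3), the contribution to (4) of given $h,j$ is at most
$$O(1)\,M^{O(h+1)}\,n^{-(h-\ell+c)/c+h/(12c)}\,n^{-j\delta/4}.\tag{5}$$
Since $1\le\ell-c\le4$, the terms with $h>\ell-c$ sum to at most $O(1)\sum_{h\ge1}(M^{O(1)}n^{-1/(10c)})^h$. This is $o(\log^{-3}n)$ for large $A$.

**Overlaps with $h\le\ell-c$.** Now at most $12c$ vertices lie on exposed edges. A connected subgraph avoiding them is contained in $H$ or disjoint from $H$. One of the $J$ flat rings avoids them.

Suppose this ring is disjoint from $H$. The outer boundary of its hole contains a cycle going around the ring. Projection onto $C$ shows that this cycle is longer than $\ell$ unless it equals $C$. Then $h\le\ell-c$ forces $H=C$, a contradiction.

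So the ring lies in $H$. The $K$ disjoint subgraphs of the assembly give $j\ge K-12c\ge20/\delta$. These terms of (5) sum to $O(n^{-3})$.

Thus $\Delta\le\log^{-3}n$, and a union bound over at most $n^\ell$ cycles finishes the proof. ∎

Put $j_0=\ell_0/2$. For $j\in\{j_0,j_0+1\}$, whp any two nodes are joined by a path of length $j$ whose interior avoids any prescribed $2c$ nodes. Indeed, the proper overlaps with $e$ edges contribute $O((j/np)^e)$ to $\Delta$, and the full overlap contributes $O(n/(np)^j)$. So again $\Delta\le\log^{-3}n$, and a union bound applies. Also, whp $G-o$ contains a triangle, where $o$ is a fixed node.

Take a measurement with all cells consistent. By Lemma B.1, all cycles of length $2j_0$ and $2j_0+2$ are consistent. Two $j$-paths with the same ends therefore have the same product, by comparison with a third path disjoint from both.

For $v\ne o$, let $U_v$ and $V_v$ be the products from $o$ to $v$ for lengths $j_0$ and $j_0+1$. Put $T_v=V_vU_v^{-1}$. For every edge $uv$ of $G-o$ we have $U_uR_{uv}=V_v$, and so
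$$T_v=U_uR_{uv}U_v^{-1}=T_u^{-1}.$$
Since $G-o$ is connected and contains a triangle, all $T_v$ equal one element $T$ with $T^2=1$. Consistency of the triangle gives $T^3=1$. Hence $R_{uv}=U_u^{-1}U_v$. Finally, an edge $ov$ closes a cycle of length $j_0+1\le c$, so $R_{ov}=U_v$. ∎

### B.2 Sparse Graphs and the Proof of Theorem 3.1(b)

Set $N_0=\lceil\log^{40}n\rceil$ and $N=N_0^3$. Let $Z$ be a set of cells. Its graph is the union of its cells, and $\rho(Z)$ refers to this graph. The degree of an edge is the number of cells of $Z$ containing it. We call $Z$ *strongly connected* if its cells are connected through shared edges. Put
$$\kappa(Z)=\sum_{e\in E(Z)}|\deg e-2|+\sum_{F\in Z}(c-|F|).$$

A *surface* consists of polygons of length at most $c$, with some disjoint pairs of sides glued, such that every component has an unglued side. It need not be orientable. Its *perimeter* $b$ is the number of unglued sides. *Cutting* means undoing gluings. A *cell patch* is a surface formed from at most $N$ distinct cells by gluing along some of the edges that lie in exactly two of them.

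**Definition B.2.** The graph $G$ is *sparse* if the following hold.

- **(S1)** Every strongly connected $Z$ with $|Z|\le N$ has $\rho(Z)\ge-(\kappa(Z)+c)/100$.
- **(S2)** Every cell patch can be cut into $O(b\log n)$ discs, each of perimeter at most $c$.
- **(S3)** At most $n^{3.5}$ cycles of length $2c$ lie in the graph of some strongly connected $Z$ with $|Z|\le N$, $\rho(Z)\le3c$ and $\kappa(Z)\le210c$.

**Proposition B.3.** *Let $x<1/\gamma_c$ be a positive constant in Case I, and let $x=1/(Ac^3)$ in Case II. Then whp $G(n,p)$ is sparse.*

**Proposition B.4.** *If $G$ is sparse, $c\le3\log n$ and $n$ is large, then at most $n^{3.5}$ cycles of length $2c$ are contractible in $X_c(G)$.*

These are proved in Sections C and B.3, respectively.

*Proof of Theorem 3.1(b).* Let $\bar p$ be the largest probability allowed by the relevant condition. Obtain $G$ by sampling the edges of $\bar G\sim G(n,\bar p)$. A cycle contractible in $X_c(G)$ is contractible in $X_c(\bar G)$. Given that $\bar G$ is sparse, the expected number of contractible $2c$-cycles in $G$ is at most $n^{3.5}(p/\bar p)^{2c}$.

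The expected number of all $2c$-cycles is
$$(1+o(1))(np)^{2c}/(4c)=n^{4-o(1)}(p/\bar p)^{2c},$$
which tends to infinity. Pairs of distinct cycles that share $m\ge1$ disjoint paths contribute at most $(c^{O(1)}/n)^m$ to the relative variance. So this count is concentrated. Markov's inequality and the measurement of Section 2.1 complete the proof. ∎

### B.3 Proof of Proposition B.4

**Coning off rare subgraphs.** For a nonempty strongly connected set $R$ of cells, put $u(R)=c-\rho(R)$. Call $R$ a *cluster* if
$$0\le u(R)\le2c,\qquad\kappa(R)\le40u(R),\qquad|R|\le(1+20u(R))N_0.$$
Choose a family of edge-disjoint clusters that covers as many edges as possible and, subject to this, has as few members as possible. From now on, clusters are members of this family. Their edges are *frozen* and all other edges are *active*. A cell is *live* if it does not lie in the graph of one cluster.

Form $\widehat X$ from $G$ by attaching a triangulated cone over the graph of each cluster and a disc to each live cell. Every loop contractible in $X_c(G)$ is contractible in $\widehat X$.

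For a set $Y$ of live cells, let $\operatorname{fr}(Y)$ count its active edges of degree one, and put
$$\operatorname{ex}(Y)=\sum_{e\text{ active}}(\deg e-2)_++\sum_{F\in Y}\big(c-\#\{\text{active edges of }F\}\big).$$
Call $Y$ *linked* if it is connected through shared active edges. Both quantities are additive over linked components.

Let $Y^+$ consist of $Y$ and the clusters sharing an edge with it. There are at most $\operatorname{ex}(Y)$ such clusters. Let $U(Y)$ be the sum of their values $u(R)$, and let $\widehat Y$ be the union of their cones and the closed cells of $Y$. Counting incidences with active edges gives
$$\rho(Y^+)=c\chi(\widehat Y)+\operatorname{fr}(Y)-\operatorname{ex}(Y)-U(Y),\tag{6}$$
$$\kappa(Y^+)\le\operatorname{fr}(Y)+\operatorname{ex}(Y)+40U(Y).\tag{7}$$
For (6), if $Y$ has $e_0$ active edges, use $c|Y|=2e_0-\operatorname{fr}(Y)+\operatorname{ex}(Y)$ and $\chi(\widehat Y)=v(Y^+)-e_0+|Y|+\sum_R(1-v(R))$.

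**Lemma B.5.** *If $Y$ is nonempty and linked, $|Y|\le N_0$ and $\chi(\widehat Y)\le1$, then $\operatorname{fr}(Y)>0.95\operatorname{ex}(Y)$.*

*Proof.* Otherwise (6) gives $u:=c-\rho(Y^+)\ge\operatorname{ex}(Y)/20+U(Y)$. Then $\kappa(Y^+)\le40u$ by (7), and
$$|Y^+|\le(1+\operatorname{ex}(Y)+20U(Y))N_0\le(1+20u)N_0.$$
Also $|Y^+|\le N_0+cN_0(1+40c)N_0\le N$. So (S1) gives $c-u\ge-(40u+c)/100$, whence $u\le2c$. Thus $Y^+$ satisfies the definition of a cluster. Substituting it for the clusters it contains either covers more edges or merges at least two clusters. This contradicts the choice of the family. ∎

The *area* of a contractible loop in $\widehat X$ is the least number of faces in a van Kampen diagram for it. Loops may pass through cone points. We use two standard facts [15]. In a diagram of least area, no two faces meet along an edge as mirror images. Also, if a connected plane graph maps to the 1-skeleton, its outer loop has area at most the sum of the areas of its face loops.

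Let $w$ be a loop of length $L$ and area at most $N_0$. Choose an inclusion-minimal set $Z$ of at most $N_0$ live cells such that $w$ contracts using $G$, the cones and $Z$. Let $\mathcal D$ be a diagram of least area in this subcomplex. It uses each $F\in Z$ some number $m_F\ge1$ of times.

**Lemma B.6.** *For every nonempty $Y\subseteq Z$, the complex $\widehat Y$ collapses to a graph, and $\operatorname{fr}(Y)>0.95\operatorname{ex}(Y)$.*

*Proof.* Suppose that some nonempty subset has $\operatorname{fr}=0$, and take a minimal one, $Y$. It is linked, so $\chi(\widehat Y)\ge2$ by Lemma B.5.

Remove one open cell $F\in Y$. By minimality, the other cells collapse one at a time through active edges. The cone triangles then collapse through frozen edges. What remains is a connected graph of Euler characteristic at least 1, hence a tree. So the boundary of $F$ contracts without $F$, contradicting the minimality of $Z$.

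Thus every nonempty subset has $\operatorname{fr}\ge1$, and the same collapses reduce every $\widehat Y$ to a graph. For linked $Y$ this gives $\chi(\widehat Y)\le1$. Apply Lemma B.5 and add over linked components. ∎

**Lemma B.7.** *Let $Z_t=\{F:m_F\ge t\}$, $\beta=0.9$ and $\omega_t=t^\beta-(t-1)^\beta$. Then $\sum_{t\ge1}\omega_t\operatorname{fr}(Z_t)\le19L$.*

*Proof.* At an active edge $e$, list the multiplicities of its cells as $m_1\ge m_2\ge\cdots$, padded with zeros. Let $w_e$ count the traversals of $e$ by $w$. Across $e$, each copy of the first cell meets the exterior or a copy of a different cell. So $m_1\le w_e+\sum_{i\ge2}m_i$.

For $0\le b\le a$, concavity gives $(a+b)^\beta\le a^\beta+\beta b^\beta$. Hence
$$m_1^\beta-m_2^\beta\le w_e+\beta\sum_{i\ge3}m_i^\beta.$$
Summing over active edges and using Lemma B.6, we obtain
$$\sum_t\omega_t\operatorname{fr}(Z_t)\le L+0.9\sum_t\omega_t\operatorname{ex}(Z_t)\le L+\tfrac{18}{19}\sum_t\omega_t\operatorname{fr}(Z_t).\qquad∎$$

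**Lemma B.8.** *A loop of length $L$ and area at most $N_0$ has area $O(c^2L^{5/3}\log^2n)$.*

*Proof.* By Lemmas B.6 and B.7, $\max_Fm_F\le(19L)^{10/9}$, and some $t\le\lceil\sqrt L\rceil$ has $\operatorname{fr}(Z_t)\le19L^{0.55}$. Also $\operatorname{fr}(Z)\le L$, since $w$ traverses every active edge of degree one.

Call the cells of $Z_t$ *high* and the other cells of $Z$ *low*. Within each class, glue along the active edges of degree two in that class. A set $Y$ glued in this way has perimeter at most $\operatorname{fr}(Y)+3\operatorname{ex}(Y)$. So the high patch has perimeter $O(L^{0.55})$. An unglued low side is either unglued in the corresponding patch of $Z$, or is paired there with an unglued high side. So the low patch has perimeter $O(L)$.

By (S2), the two patches split into $O(L^{0.55}\log n)$ high and $O(L\log n)$ low discs of perimeter at most $c$. Call these discs *blocks*.

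A loop of length $l$ in a block has area $O(cl\log n)$ in $\widehat X$. It suffices to check this for cycles. A cycle encloses a cell patch, which (S2) divides into $O(l\log n)$ discs of perimeter at most $c$. Each of their boundary loops has area at most $c$. A loop of length $l$ in one cone has area at most $l$.

Call an edge of $\mathcal D$ *internal* if it separates two cone triangles, or copies of two cells glued along that edge inside a block. Each remaining edge is of one of three kinds.

1. It lies on $w$. There are at most $L$ of these.
2. It is a copy of a boundary side of a block. There are $O(c\log n)(L^{0.55+10/9}+Lt)$ of these.
3. It separates a high and a low cell over an active edge of degree at least three in $Z$. There are at most $3t\operatorname{ex}(Z)=O(L^{3/2})$ of these.

So the non-internal edges form a graph with $O(cL^{5/3}\log n)$ edges. Take its component containing the boundary of $\mathcal D$. Along the boundary of any bounded face of this component, consecutive faces of $\mathcal D$ are joined through internal edges. That boundary loop therefore lifts to one block or lies in one cone. Adding the areas of these loops proves the lemma. ∎

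**Lemma B.9.** *Every $2c$-cycle contractible in $\widehat X$ has area at most $N_0$.*

*Proof.* We use Miller's theorem [16]. Suppose a 2-connected plane graph has $v$ vertices, face lengths at most $l$, and nonnegative face weights of total 1, each at most $2/3$. Then some cycle of length $O(\sqrt{lv})$ has weight at most $2/3$ on each side.

Call a loop $w$ of area $\alpha$ *fat* if $|w|\le Kc\sqrt\alpha$, where $K\ge2$ is a constant chosen below. Suppose a fat loop has $\alpha>N_0$, and choose one with $\alpha$ minimal.

Take a least diagram and join a new vertex to all its exterior corners. All faces are now bounded by cycles. Give weight $1/\alpha$ to each original face, and subdivide edges to remove parallel ones. There are $O(c\alpha)$ vertices. So there is a separator of length at most $C_0c\sqrt\alpha$, with $C_0\ge1$ absolute. Put $K=10C_0$.

If the separator avoids the new vertex, it bounds a least diagram with area in $[\alpha/3,2\alpha/3]$, and it is fat. Otherwise it splits the diagram into two least diagrams with areas $\alpha_1,\alpha_2$ in this interval. Their boundary lengths sum to at most $1.2Kc\sqrt\alpha$, while $\sqrt{\alpha_1}+\sqrt{\alpha_2}\ge1.39\sqrt\alpha$. So one of their boundaries is fat.

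By minimality, we obtain a fat loop with area $\alpha'\in(N_0/3,N_0]$. Lemma B.8 gives $\alpha'=O(c^{11/3}\alpha'^{5/6}\log^2n)$, so $\alpha'=O(\log^{34}n)$, a contradiction. Since every contractible $2c$-cycle is fat, the lemma follows. ∎

To finish, let $w$ be a contractible $2c$-cycle, with $Z$ and $\mathcal D$ as above. Since $w$ is simple, $\mathcal D$ is a disc and its faces are connected through shared edges.

If $Z$ is empty, then $w$ lies in one cluster and is counted by (S3). Otherwise $Z^+$ is strongly connected, contains $w$ in its graph, and has at most $N$ cells. Lemma B.6 and (6) give
$$\rho(Z^+)\le3c-\operatorname{ex}(Z)-U(Z).$$
Together with (7) and (S1), this yields $0.99\operatorname{ex}(Z)+0.6U(Z)\le3.03c$. Hence $\kappa(Z^+)\le210c$, and again $w$ is counted by (S3). This proves Proposition B.4. ∎

## C. Proofs of Auxiliary Results

For a surface, let $f$ be its number of faces and $r$ its first Betti number. Let $\sigma$ count its *short* faces, those of length less than $c$.

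A *reducible disc* is a disc that occurs as a component of some cutting, has no short face, has an interior edge, and has perimeter at most $c$. A surface is *admissible* if it has no reducible disc (Case I) or no vertex of degree one (Case II).

**Lemma C.1.** *For any $N\ge\max(f,c)$, the number of admissible surfaces with $f$ faces and $b+r+\sigma\le k$ is at most $g^fW^k$, where:*

- *in Case I, $g>\gamma_c$ is any constant, $N$ is large and $W=\exp(O(\log^3N))$;*
- *in Case II, $g=O(c^3)$ and $W=N^{O(1)}$.*

*Proof in Case II.* Suppress the interior vertices of degree two. By Euler's formula, $e'\le3f+3r+b$ edges remain. Cap each boundary component by a face.

By the tree–cotree decomposition [8], each component consists of a plane tree, some extra edges that together with the tree form a one-face map, and noncrossing chords in that face. There are at most $r$ extra edges in total. This gives $2^{O(e')}N^{O(k)}$ possibilities, including the choice of caps. The suppressed edge lengths can be restored in at most $\binom{cf}{e'}\le c^{3f}N^{O(k)}$ ways. ∎

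*Proof in Case I.* Fix $\gamma_c<g_1<g$. Cutting preserves admissibility. Cut out all short faces, which changes $k$ by a constant factor.

**Discs.** In an admissible disc of $c$-gons, a cycle of length at most $c$ encloses no edge. So the disc is irreducible, and (2) bounds the number of such discs by $C^bg_1^f$.

**Annuli.** Fix the number $f$ of faces, the two boundary lengths with sum $b$, and the distance $h$ between the boundaries. Lift a shortest path between the boundaries to the universal cover. Among the shortest paths with the same lifted ends, choose a rightmost one, and cut along its projection. The result is an irreducible disc whose left side is taut.

Suppose that $a$ different discs arise, with their four corners marked. Glue any $m$ of them side by side. By Lemma A.1 this gives an irreducible disc with $mf$ faces and perimeter $2h+mb$. Its bottom and top are at distance $h$, because the distance functions of the annuli agree on the seams.

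This gluing is injective. The ends of the last seam are determined by the parameters. A second candidate for that seam cannot pass to the right of the first, since tautness would shorten it below $h$. By symmetry the two coincide, and we continue inductively.

Hence $a^m\le C^{2h+mb}g_1^{mf}$. Letting $m\to\infty$ gives $a\le C^bg_1^f$.

**General surfaces.** Put $z=\lceil\log^2N\rceil$. We cut the surface into discs and annuli of total perimeter $b^*=O(f/z+kz)$. Listing these pieces and their gluings then gives at most $g_1^fN^{O(b^*)}\le g^fW^k$ possibilities.

Consider a component $\Sigma$ that is not a disc, and let $f,r$ refer to it. Triangulate its faces from their centers. Let $\phi$ be the graph distance to the boundary, extended affinely. For some $j$, the levels $\phi\in j+\frac12+z\mathbb Z$ meet at most $cf/z$ triangles. They form disjoint simple closed curves. Let $\Gamma$ consist of those that do not bound discs.

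These curves divide $\Sigma$ into pieces $V$ with $\chi(V)\le0$. At most $r$ pieces are Möbius bands. Consequently the sum of $1-\chi(V)$ over the non-annular pieces is at most $3r$.

In a non-annular piece $V$, overlay the triangulation with the level curves. Regard each outermost disc bounded by a level curve as one face. From any remaining vertex, a descending path reaches $\partial V$ in $O(z)$ steps. It cannot enter one of those discs, since it continues to $\partial\Sigma$ and crosses each level at most once.

Choose a descending spanning forest rooted at $\partial V$, and a dual spanning tree among the other interior edges. Exactly $1-\chi(V)$ interior edges remain. These edges and the forest paths from their ends cut $V$ into a disc. Add them all to $\Gamma$. Now $\Gamma$ has $O(f/z+rz)$ segments, and the components of $\Sigma\setminus(\Gamma\cup\partial\Sigma)$ are open discs and annuli.

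For each segment choose an original face containing it, and cut out these faces. Let $S$ be the union of their closures with $\partial\Sigma$. The interior of any other resulting piece is a component $U$ of $\Sigma\setminus S$, and it lies in one of the open discs or annuli, say $U'$.

Every component of $S$ meets $\Gamma\cup\partial\Sigma$. So a simple closed curve in $U$ that bounds a disc in $U'$ bounds it in $U$. It follows that $U$ is a disc or an annulus, as required. ∎

*Proof of Proposition B.3.* A *patch* is a surface $\Sigma$ with at most $N$ faces and a homomorphism from its graph to $G$, such that no interior edge shares its image with another edge. Let $H$ be the image graph, and put
$$\iota=v(\Sigma)-v(H),\qquad k=b+r+\sigma+\iota.$$
Euler's formula gives $\rho(\Sigma)\le c\chi(\Sigma)+b-\sigma$. Since $\chi(\Sigma)\le b-r$ and $e(H)\ge e(\Sigma)-b$,
$$\rho(H)\le2cb-c(r+\iota)-\sigma.\tag{8}$$

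**First moment.** Choose $g$ as in Lemma C.1 and a constant $\theta>0$ with $gx\le e^{-2\theta}$. In Case II this is possible for large $A$. Let $\eta>0$ be a small absolute constant. We claim that whp
$$\sum_{\text{admissible patches}}e^{\theta f}n^{-(\rho(H)+\eta k)/c}\le n^\eta.\tag{9}$$
The vertex identifications can be chosen in at most $(cN)^{2\iota}$ ways. Also $\lambda^{e(H)}\le x^{f-k}$, because $x<1$ and $e(H)\ge(c(f-\sigma)-b)/2$. By (1), the expectation of the sum is at most
$$\sum_{f,k\ge1}e^{-\theta f}\big(WN^{O(1)}n^{-\eta/c}\big)^k=O(1),$$
provided $A$ is large. Markov's inequality proves (9). In particular, every admissible patch satisfies
$$\rho(H)+\eta k+\eta c\ge c\theta f/\log n.\tag{10}$$

**Reduction.** In Case I, repeatedly replace a reducible disc of a cell patch by one face with the same sides. In Case II, a cell patch is already admissible and we do nothing. The result is an admissible patch with the same boundary. Its faces correspond to discs of perimeter at most $c$ in the original patch.

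By (8), the result has $\rho(H)+\eta k\le3cb$. So (10) gives $f=O(b\log n)$, which proves (S2).

**Properties (S1) and (S3).** Let $Z$ be strongly connected with $|Z|\le N$, and let $B$ be a nonempty set of at most $2c$ of its edges. Put
$$\xi=\kappa(Z)+c+\max(0,-\rho(Z)).$$
The constants in the rest of the proof are absolute.

Glue the cells along all edges of degree two outside $B$. This gives a patch with $b\le3\kappa(Z)+4c$, and $\iota=O(\xi)$ by (8). Cut one edge at each interior vertex that shares its image with another vertex. There are at most $2\iota$ such vertices. Afterwards $b=O(\xi)$, and no interior vertex shares its image.

Now reduce. Deleting the interior of a disc of $c$-gons with perimeter $l$ lowers $\rho$ of the image by exactly $c-l$. Thus the final image satisfies $\rho(H)=\rho(Z)-y$ for some $y\ge0$, and $\sigma\le\kappa(Z)+y$. By (8), $k\le O(\xi)+2y$. Therefore
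$$\rho(H)+\eta k\le\rho(Z)+O(\eta\xi).\tag{11}$$
Together with (10), this proves (S1) for small $\eta$.

For (S3), let $B$ be the cycle in question. By (S1), $\xi=O(c)$. By (9) and (11), at most $n^{3+O(\eta)}$ reduced patches arise. In each, $B$ lies in the image of a boundary of length $O(c)$, which leaves $2^{O(c)}=n^{o(1)}$ choices. This proves (S3). ∎

## D. Extension to Regular and Bipartite Graphs

*Proof of Theorem 3.3.* Whp the diameter is $(1+o(1))\log_{d-1}n$ [3], which gives the upper bound.

For the lower bound, fix $0<\epsilon<0.1$ and let $c=\lfloor(2-\epsilon)\log_{d-1}n\rfloor$. Then $\lambda:=(d-1)n^{-2/c}\le e^{-2\theta}$ for a constant $\theta>0$. We use the configuration model, which is simple with probability bounded away from zero [10].

Let $H$ be a connected graph with minimum degree at least two and $m\le cN$ edges. For $j\ge2$ we have $d(d-1)\cdots(d-j+1)\le(d(d-1))^{j/2}$. So the expected number of copies of $H$ is at most
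$$(1+o(1))\,n^{v(H)}\Big(\frac{d-1}{n}\Big)^m=(1+o(1))\lambda^mn^{\rho(H)/c}.$$
Its cycle rank is $r=1+(2m-\rho(H))/c$. Suppressing vertices of degree two shows that there are $N^{O(r)}$ such graphs for given $m,r$.

Put $\zeta=1+\max(0,-\rho(H))/c$ and $\eta=1/200$. Since $\log N=o(c)$, we have $2^rN^{O(r)}\le e^{\theta m}n^{\eta\zeta/2}$. By Markov's inequality, whp
$$\sum_{H\subseteq G}2^re^{\theta m}n^{-\rho(H)/c-\eta\zeta}\le1.$$
This gives the three sparsity properties.

- Each $H$ has $\rho(H)\ge-2\eta c$, which gives (S1).
- A connected cell patch has $\rho(H)\le2cb$ by (8). Hence $m=O(b\log n)$, and $3f\le2m+b$ gives (S2).
- Each $H$ contains at most $2^r$ cycles, so those with $\rho(H)\le3c$ contain at most $n^{3+\eta}$ cycles in total. This gives (S3).

The expected number of $2c$-cycles is $(1+o(1))(d-1)^{2c}/(4c)\ge n^{3.7}$. As in Section B.2, overlaps in $j\ge1$ paths contribute at most $(c^{O(1)}/n)^j$ to the relative variance, and edge-disjoint pairs contribute $o(1)$. So the count is concentrated, and Proposition B.4 gives $c^*>c$. ∎

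**Proposition D.1.** *For even $c$, Theorem 3.1 also holds for the random bipartite graph with two sides of $n$ nodes and edge probability $p$.*

*Proof.* The discs in Lemma B.1 are bipartite, and the same estimates hold for injections that respect the two sides. The path estimate joins any two nodes by a path of length $j_0$ or $j_0+1$, according to parity. So the fundamental cycles of a breadth-first tree have even length at most $\ell_0+2$. Each is a cell or is filled by Lemma B.1. This proves (a).

For (b), a patch has at most $b$ components. Choosing their sides multiplies each first-moment term by at most $2^b$, which is absorbed into $W^k$. The number of $2c$-cycles is concentrated around $(np)^{2c}/(2c)$, and the rest of the proof is unchanged. ∎
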